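\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ninv}{n_{\mathrm{inv}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{\bf Rate-Optimal Detection of Every Two-Gaussian Mixture\\ with Non-Vanishing Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study tests of one Gaussian against a mixture of two Gaussians in any dimension $d$. All parameters are unknown and the two covariance matrices may differ. We assume that the mixing weights are bounded away from zero, and we fix the two error probabilities. For every such mixture we determine, up to a constant factor, the number of observations needed to detect it uniformly over affine changes of coordinates. The answer is governed by an explicit index that involves the separation of the means and the spectrum of the difference between the covariances. We then construct a single test, valid in finite samples, that attains this sample size for all of these mixtures at once. Among those at Kullback--Leibler distance at least $g$ from the Gaussian family, with $g$ small, the hardest need order $d^2/g$ observations. Some scale mixtures need far fewer than $d$. Our optimality claims are statistical: one of the three statistics in the test involves a non-convex maximization.
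\end{abstract}

\section{Introduction}

Before a data set is divided into two clusters, one would like evidence that a single cluster does not explain it. In model-based clustering this is usually a test of one Gaussian against a mixture of two. The components are often given separate covariance matrices, since groups can differ in spread and shape as well as in location.

\citet{CBW} studied two tests for this purpose. They showed that a symmetric version of SigClust \citep{Liu} becomes inconsistent when a coordinate that carries no cluster structure has a large variance. They then proposed a relative fit test, {\sc Rift}, which compares a fitted Gaussian and a fitted mixture on held-out data. For fixed $d$, they showed that {\sc Rift} is consistent against non-Gaussian mixtures of two Gaussians. In their simulations it lost ground as $d$ grew, and they left the power of such tests in growing dimension as an open problem.

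Their counterexample suggests a precise form for this problem. The mixture on which SigClust fails is obtained from one on which it succeeds by rescaling a coordinate. So we fix a mixture $P$ and ask how many observations are needed to detect it \emph{in every affine coordinate system}, using a test that is valid for all Gaussians. We call this number $n_*(P)$. The test in this benchmark may be designed for $P$, so we also ask whether one test can meet the benchmark for all $P$.

We answer both questions up to constant factors, for fixed error probabilities and weights bounded away from zero. We define an explicit index $\I(P)$ and prove that the best affine invariant test needs order $d+d/\I(P)$ observations. When $\I(P)$ is below a constant, no test does better, even if the overall mean and covariance are known. For stronger signals a non-invariant test can do much better, and we express $n_*(P)$ through the indices of the projections of $P$. Finally, we give one test that needs only a constant multiple of $n_*(P)$ observations for every $P$. Hence no valid test improves on it by more than a constant factor, uniformly over the affine images of even one such mixture.

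We impose no conditions on the dimension, the separation or the conditioning of the covariances. Unlike \citet{CBW}, whose main concern is model-free comparison, we take the Gaussian null and the mixture alternative to be correctly specified. This is the problem in their Section 3.3.

\subsection{Related Work}

For fixed dimension, likelihood-based tests that allow unequal variances were developed by \citet{ChenLi} and \citet{KS}. \citet{WRB} gave a split likelihood ratio test that is valid in finite samples. These results do not determine how the required sample size depends on $d$.

The closest work is that of \citet{VA}. They derive minimax detection rates, with and without sparsity, when the components share a covariance matrix and the weights are bounded away from zero. If this matrix is unknown and $d=o(n)$, their non-sparse rates for the squared separation are $(d/n)^{1/4}$ for equal weights and $(d/n)^{1/3}$ otherwise. We recover these exponents as a special case. \citet{LMM} study detection with a known covariance. For an unknown common covariance, \citet{DDW} study clustering and \citet{Bui} studies estimation. With unequal covariances, \citet{Ash} determine the sample complexity of density estimation up to logarithms, and \citet{CB} show how traces and Frobenius norms of covariance differences drive kernel spectral clustering. We know of no earlier matching bounds for the detection of each mixture with unequal, unknown covariances. Instance-wise bounds appear in goodness-of-fit testing \citep{VV}, where the instance is the null distribution. Here it is the alternative.

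Our statistics have classical ancestors. Two are versions of the kurtosis and skewness of \citet{Mardia} and the skewness of \citet{MRS}. They are made unbiased in the spirit of \citet{CQ} and \citet{HY}. The third extends the characteristic function test of \citet{Csorgo} to quadratic exponents. Exact calibration by affine invariance is also standard. Our lower bound uses the second moment method with a covariance-matched null, as in \citet{VA}. The main new work is to carry this out for covariance differences with arbitrary spectrum, and to attain the resulting bound with an estimated covariance when $n$ may be only a multiple of $d$.

\subsection{Outline}

Section~\ref{sec:setup} defines the index and states the lower bound. Section~\ref{sec:test} introduces the test and establishes its optimality. Section~\ref{sec:examples} works through examples, and Section~\ref{sec:conc} lists open problems. The longer proofs are in the Appendix.

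\subsection{Notation}

For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and
\[
Q(M)=(\tr M)^2+\|M\|_F^2 .
\]
For random variables, $\|\cdot\|_p$ is the $L^p$ norm. We fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and $w_0\in(0,1/2]$. All constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(\alpha,\beta,w_0)$. The positive constants $c,C$ may change between appearances. We set $1/0=\infty$.

\section{Setup and the Limits of Detection}\label{sec:setup}

We observe independent $X_1,\dots,X_n\sim P$ in $\R^d$. Let $\cP_1$ be the set of non-degenerate Gaussians. Let $\cP_2\supset\cP_1$ be the set of mixtures
\[
P=(1-w)N(\mu_1,\Sigma_1)+wN(\mu_2,\Sigma_2),\qquad w_0\le w\le 1-w_0,\quad \Sigma_1,\Sigma_2\succ0 .
\]
A test has level $\alpha$ if it rejects with probability at most $\alpha$ under every member of $\cP_1$. An \emph{affine image} of $P$ is the law of $MX+b$, where $X\sim P$ and $M$ is invertible.

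Define $n_*(P)$ as the smallest $n$ for which some level $\alpha$ test has power at least $1-\beta$ against every affine image of $P$. Define $\ninv(P)$ in the same way, allowing only tests that are unchanged by invertible affine maps of the data. Clearly $n_*(P)\le \ninv(P)$.

\subsection{The Detection Index}

We say that $P$ is \emph{standardized} if it has mean $0$ and covariance $I$. An affine map achieves this, and is unique up to an orthogonal transformation. Let $S$ be the indicator of the second component, centered and scaled to have variance one. Then $|S|\lesssim 1$ and $S^2=1+\gamma S$, where
\[
\gamma=\E S^3=\frac{1-2w}{\sqrt{w(1-w)}} .
\]
A standardized mixture can be written as
\begin{equation}\label{eq:model}
X\mid S\ \sim\ N\bigl(S\theta,\ I-\theta\theta^T+SB\bigr),
\end{equation}
where $\theta=\sqrt{w(1-w)}\,(\mu_2-\mu_1)$ and $B=\sqrt{w(1-w)}\,(\Sigma_2-\Sigma_1)$ in the standardized coordinates. Here $|\theta|<1$. Each component covariance is at most $I/w_0$, so $\|B\|\lesssim1$.

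It is convenient to replace $B$ by
\[
A=B+\frac{\gamma}{3}\theta\theta^T ,
\]
a correction of the kind used in the reparametrization of \citet{KS}. The cumulant generating function of $S$ is
\[
\Lambda(z)=\frac{z^2}{2}+\frac{\gamma z^3}{6}+\frac{(\gamma^2-2)z^4}{24}+O(|z|^5),
\]
and that of $X$ is $\frac12u^T(I-\theta\theta^T)u+\Lambda(u^T\theta+\frac12u^TBu)$. Hence the third and fourth cumulants of $u^TX$ are
\begin{equation}\label{eq:cum}
\kappa_3(u)=3ta,\qquad \kappa_4(u)=3\Bigl(a+\frac{2\gamma}{3}t^2\Bigr)^2-2(1+\gamma^2)t^4,\qquad t=u^T\theta,\quad a=u^TAu .
\end{equation}

Let $a_1\ge\dots\ge a_d$ be the singular values of $A$, and put
\[
q=\frac{(\tr A)^2+\|A\|_F^2}{\sqrt d},\qquad \omega=\max_{1\le r\le d}\min\{r a_r^4,\ a_r^2\}.
\]
The \emph{detection index} of $P$ is
\begin{equation}\label{eq:index}
\I(P)=|\theta|^8+|\theta|^2\,(a_1^2+q)+q^2+\omega .
\end{equation}
It is the same for all affine images of $P$, and it vanishes exactly when $P$ is Gaussian.

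\subsection{A Lower Bound}

For a rotation $O$, let $P_O$ be the law of $OX$. Let $\overline P_n$ be the average of $P_O^{\otimes n}$ over Haar measure on $SO(d)$.

\begin{theorem}\label{thm:lower}
There are constants $c_0\in(0,1]$ and $C$ such that the following holds. If $P\in\cP_2$ is standardized and $\I(P)\le c_0\min\{1,d/n\}$, then
\begin{equation}\label{eq:chi}
\chi^2\bigl(\overline P_n\,\big\|\,N(0,I)^{\otimes n}\bigr)\le C\,\frac{n\,\I(P)}{d}.
\end{equation}
Under the same conditions, a test that rejects with probability at most $\alpha$ under $N(0,I)$ has power less than $1-\beta$ against some rotation of $P$.
\end{theorem}

\noindent{\bf Remarks:}
\begin{enumerate}
\item The terms of \eqref{eq:index} describe different kinds of evidence. The terms $|\theta|^8$ and $|\theta|^2a_1^2$ come from searching for one non-Gaussian direction. The terms $q^2$ and $|\theta|^2q$ come from kurtosis and skewness accumulated over all directions.
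\item The term $\omega$ comes from searching for an $r$-dimensional subspace in which the components have different radii. The standardized squared radius is shifted by about $\sqrt r\,a_r$, which gives information of order $r^2a_r^4$ per observation, and the search has about $rd$ parameters. The gain from increasing $r$ stops once the shift is of order one. This is the reason for the minimum in $\omega$.
\item The proof is in Appendix~\ref{app:lower}. It does not require $P$ to be close to a Gaussian. Indeed, $\|A\|_F$ may be as large as a multiple of $d^{1/4}$.
\end{enumerate}

\section{A Test That Attains the Bound}\label{sec:test}

\subsection{The Basic Test}

Split the sample into $\cD_1$, of size $\lfloor n/2\rfloor$, and the remainder $\cD_2$. Let $\hat\mu$ and $\hat\Sigma$ be the mean and covariance of the empirical distribution of $\cD_1$. For $i\in\cD_2$ put
\[
Y_i=\hat\Sigma^{-1/2}(X_i-\hat\mu).
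\]
If $\hat\Sigma$ is singular or $\cD_2$ has fewer than twelve points, we do not reject. Otherwise we compute three statistics from the $Y_i$.

\medskip\noindent{\bf 1. A quadratic characteristic function.} For a vector $u$ and a symmetric matrix $M$, let $\Phi_P(u,M)=\E_P\exp\{i(u^TX+X^TMX)\}$. Define the distance
\[
\Delta(P,P')=\sup_{u,M}\frac{|\Phi_P(u,M)-\Phi_{P'}(u,M)|}{1+|u|+\|M\|_*}.
\]
We set $T_1=\Delta(\hat P_Y,N(0,I))$, where $\hat P_Y$ is the empirical distribution of the $Y_i$. The nuclear norm accounts for the cost of searching over subspaces of all dimensions.

\medskip\noindent{\bf 2. Kurtosis.} Divide $\cD_2$ into $J$ blocks of six, discarding at most five points. From the first three points $(y_1,y_2,y_3)$ of block $j$ form the contrasts
\[
U_j=\frac{y_1-y_2}{\sqrt2},\qquad V_j=\frac{y_1+y_2-2y_3}{\sqrt6}.
\]
Form $U_j^\circ,V_j^\circ$ in the same way from the other three. Given $\cD_1$, the vectors $U_j$ and $V_j$ are uncorrelated, and under the null they are independent. With $H_j=U_jU_j^T-U_j^\circ U_j^{\circ T}$, we set
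\[
T_2=\frac1J\sum_{j}\bigl(|V_j|^2-|V_j^\circ|^2\bigr)\tr H_j .
\]

\noindent{\bf 3. Skewness.} With the same blocks, we set
\[
T_3=\frac{1}{J(J-1)}\sum_{j\ne l}(V_j^TV_l)\bigl\{\tr H_j\,\tr H_l+\tr(H_jH_l)\bigr\}.
\]

An invertible affine map of the data multiplies all the $Y_i$ by one orthogonal matrix, which leaves the three statistics unchanged. Their null distribution therefore depends only on $(n,d)$. Let $t_j$ be the smallest number with $\mathbb P(T_j>t_j)\le\alpha/3$ under $N(0,I)$. The \emph{basic test} rejects if $T_j>t_j$ for some $j$. It is affine invariant and has level $\alpha$ for every $n$ and $d$.

\subsection{Power}

The analysis rests on two lemmas, proved in Appendix~\ref{app:upper}. The first controls the fluctuations of the statistics, and the second identifies the signal in $T_1$.

\begin{lemma}\label{lem:fluct}
Let $P\in\cP_2$ be standardized and let $n\ge Cd$. There are functions $\tilde Q,e_2,e_3$ of $\cD_1$, all zero if $P$ is Gaussian, such that with probability at least $1-\min\{\alpha/3,\beta\}$,
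\begin{align*}
|T_1-\Delta(P,N(0,I))|&\le C\sqrt{d/n}, & \tilde Q&\ge c\,Q(A),\\
|T_2-e_2|&\le C(d+\tilde Q)/\sqrt n, & e_2&\ge \tilde Q/6-C|\theta|^4,\\
|T_3-e_3|&\le e_3/2+C\sqrt d\,(d+\tilde Q)/n, & e_3&\ge c\,|\theta|^2\tilde Q .
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:signal}
If $P\in\cP_2$ is standardized, then $\Delta(P,N(0,I))^2\gtrsim|\theta|^8+|\theta|^2a_1^2+\omega$.
\end{lemma}

\begin{theorem}\label{thm:upper}
There is a constant $C_0$ such that the basic test has power at least $1-\beta$ against $P\in\cP_2$ whenever $n\ge C_0\,(d+d/\I(P))$. Moreover, for every $d$ and every $P\in\cP_2\setminus\cP_1$,
\[
\ninv(P)\asymp d+\frac{d}{\I(P)} .
\]
\end{theorem}

\begin{proof}
By invariance we may take $P$ to be standardized. Lemma~\ref{lem:fluct}, applied to $N(0,I)$, gives
\[
t_1\lesssim\sqrt{d/n},\qquad t_2\lesssim d/\sqrt n,\qquad t_3\lesssim d^{3/2}/n .
\]
Now apply the lemma to $P$, and suppose that its event occurs but the test does not reject. From $T_1\le t_1$ and Lemma~\ref{lem:signal},
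\[
|\theta|^8+|\theta|^2a_1^2+\omega\lesssim d/n .
\]
If $C_0$ is large, then $C/\sqrt n\le1/12$. Thus $T_2\le t_2$ gives $\tilde Q\lesssim|\theta|^4+d/\sqrt n\lesssim d/\sqrt n$. In particular $\tilde Q\lesssim d$, so $T_3\le t_3$ gives $|\theta|^2\tilde Q\lesssim d^{3/2}/n$. Since $q\lesssim\tilde Q/\sqrt d$, we obtain $q^2+|\theta|^2q\lesssim d/n$. Altogether $\I(P)\lesssim d/n$, which is impossible for large $C_0$. This proves the power statement and the upper bound on $\ninv(P)$.

If $n\le d+1$, the observations are almost surely affinely independent, and any two such samples are related by an invertible affine map. An invariant test is then almost surely constant, so $\ninv(P)>d$. This gives the lower bound when $\I(P)>c_0$. When $\I(P)\le c_0$, Theorem~\ref{thm:lower} gives $\ninv(P)\ge n_*(P)>c_0d/\I(P)$.
\end{proof}

\noindent{\bf Remark:} The statistics $T_2$ and $T_3$ can be computed in polynomial time. If $Q(A)\ge C|\theta|^4$, the proof shows that they alone have power $1-\beta$ once $n\ge C\{d+d/(q^2+|\theta|^2q)\}$. We do not have an efficient algorithm for $T_1$. A gap between statistical and computational limits is conjectured already for equal covariances \citep{DDW}.

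\subsection{A Variant That Is Optimal Among All Tests}

The basic test needs more than $d$ observations. With fewer, it can still be applied to some of the coordinates. Put $C_1=2C_0/c_0$. The \emph{reduced test} applies the basic test to the first
\[
k_n=\min\{d,\lfloor n/C_1\rfloor\}
\]
coordinates, and does not reject if $k_n=0$. It has level $\alpha$ and uses no knowledge of $P$ beyond $w_0$.

To analyze it, let $P$ be standardized and let $\V\subset\R^d$ be a subspace of dimension $k$. The orthogonal projection of $X$ onto $\V$ has a standardized mixture law $P_\V$. Its parameters are the projection of $\theta$ and the compression $A_\V$ of $A$ to $\V$. We compute $\I(P_\V)$ from \eqref{eq:index} with $k$ in place of $d$.

\begin{lemma}\label{lem:proj}
Let $P\in\cP_2\setminus\cP_1$ be standardized, and put $m=n_*(P)$. If $\min\{m,d\}\le k\le d$, then every subspace $\V$ of dimension $k$ satisfies $\I(P_\V)>c_0\min\{1,k/m\}$.
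\end{lemma}

The idea is that a badly conditioned linear map can hide everything outside $\V$. The proof is in Appendix~\ref{app:rest}. We can now state the main result.

\begin{theorem}\label{thm:main}
For every $d$ and every $P\in\cP_2\setminus\cP_1$, the reduced test has power at least $1-\beta$ against all affine images of $P$ whenever $n\ge C_1n_*(P)$. Moreover, with $P$ standardized,
\begin{equation}\label{eq:main}
n_*(P)\asymp\min_{1\le k\le d}\ \sup_{\dim\V=k}\Bigl\{k+\frac{k}{\I(P_\V)}\Bigr\}.
\end{equation}
If $\I(P)\le c_0$, then $n_*(P)\asymp d/\I(P)$.
\end{theorem}

\begin{proof}
The first $k$ coordinates of an affine image of $P$ form an affine image of some $P_\V$ with $\dim\V=k$. Applying Theorem~\ref{thm:upper} in dimension $k$ gives the upper bound in \eqref{eq:main}.

Let $m=n_*(P)$. For $\min\{m,d\}\le k\le d$, Lemma~\ref{lem:proj} gives
\begin{equation}\label{eq:km}
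\sup_{\dim\V=k}\Bigl\{k+\frac{k}{\I(P_\V)}\Bigr\}\le\frac{2\max\{k,m\}}{c_0}.
\end{equation}
The choice $k=\min\{m,d\}$ gives the lower bound in \eqref{eq:main}.

If $n\ge C_1m$, then $k_n\ge\min\{m,d\}$ and $\max\{k_n,m\}\le n/C_1$. For $k=k_n$, the right side of \eqref{eq:km} is therefore at most $n/C_0$, and Theorem~\ref{thm:upper} gives the power of the reduced test. The last claim follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

\subsection{Aside: The Worst Case for a Given Relative Fit}

\citet{CBW} measure the advantage of the mixture model by the difference between the Kullback--Leibler distances $K$ from $P$ to the two models. For $P\in\cP_2$ this difference is
\[
\Gamma^*(P)=\inf_{P_1\in\cP_1}K(P,P_1).
\]
They show that $\Gamma^*>0$ suffices for consistency when $d$ is fixed. The next result, proved in Appendix~\ref{app:rest}, gives the sample size that a lower bound on $\Gamma^*$ guarantees in any dimension.

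\begin{theorem}\label{thm:worst}
For every $d$ and every $0<g\le c$,
\[
\sup\{n_*(P):P\in\cP_2,\ \Gamma^*(P)\ge g\}\asymp d^2/g .
\]
The basic test attains this order uniformly over the class.
\end{theorem}

Thus in the worst case, testing has the same quadratic dependence on $d$ as estimating the mixture density \citep{Ash}.

\section{Examples}\label{sec:examples}

Table~\ref{tab} evaluates Theorem~\ref{thm:upper} for five families. For even $r$, the matrix $E_r$ is diagonal, with $r/2$ entries equal to $1$, $r/2$ equal to $-1$, and the rest zero.

\begin{table}[h]
\centering
\caption{Sample size for the best invariant test. Here $a>0$, and $d$ is even in rows (c) and (d).}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Components differ in & Parameters & Order of $\ninv(P)$\\
\midrule
(a) location & $B=0$ & $d/(\gamma^2|\theta|^6+|\theta|^8)$\\[2pt]
(b) scale & $\theta=0,\ A=aI$ & $d+1/(d^2a^4)$\\[2pt]
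(c) shape & $\theta=0,\ A=aE_d$ & $d+1/a^4$\\[2pt]
(d) shape and location & $A=aE_d$ & $d+\min\{1/a^{4},\ \sqrt d/(a^2|\theta|^2),\ d/|\theta|^8\}$\\[2pt]
(e) shape, in $r$ directions & $\theta=0,\ A=aE_r$ & $d+\min\{d/(ra^4)+d/a^2,\ d^2/(r^2a^4)\}$\\
\bottomrule
\end{tabular}
\end{table}

\noindent{\bf Location.} In row (a), the index vanishes on subspaces orthogonal to $\theta$. Only $k=d$ contributes to \eqref{eq:main}, so $n_*\asymp\ninv$. The critical values of $|\theta|^2$ have the exponents $1/4$ and $1/3$ of \citet{VA}. The mixtures on which SigClust is inconsistent belong to this row, and the large variance that causes the failure has no effect on the index.

\medskip\noindent{\bf Scale.} In row (b), every $k$-dimensional projection has index of order $k^3a^4$. Hence
\[
n_*(P)\asymp\min_{1\le k\le d}\Bigl\{k+\frac1{k^2a^4}\Bigr\}\asymp\frac{1}{a^{4/3}}+\frac{1}{d^2a^4}.
\]
For $a\gg d^{-3/4}$ this is much smaller than $d$, so insisting on invariance is costly.

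\medskip\noindent{\bf Shape.} In row (c), there is a subspace with $A_\V=0$ for each $k\le d/2$. For larger $k$ there is a coordinate subspace with $|\tr A_\V|\le a$, whose index is of order $ka^4$. Hence $n_*\asymp d+a^{-4}$. Relative differences in variance of order $d^{-1/4}$ are thus detectable from order $d$ observations, although $\hat\Sigma$ then has an error of constant order in operator norm.

Row (d) shows that two differences together can be much easier to detect than either alone. Take $w=1/2$, $a=d^{-1}$ and $|\theta|=d^{-3/8}$. Each difference alone needs order $d^4$ observations, while the combination needs order $d^{13/4}$.

\section{Conclusion}\label{sec:conc}

For each two-component Gaussian mixture with weights bounded away from zero, we found the order of the sample size needed to detect all of its affine images at fixed error probabilities. One test attains this order for all such mixtures.

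Several problems remain. Our constants deteriorate as $w_0\to0$, and we have not treated more than two components. We do not know the best sample size for polynomial-time tests. It would also be useful to know how much of this power survives when the null is only approximately Gaussian, which is the setting that motivated tests of relative fit.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first prove two lemmas on random rotations. We then expand the overlap between $P$ and a rotated copy, and apply the lemmas term by term.

In this Appendix, $O$ is Haar distributed on $SO(d)$ and a prime denotes rotation: $v'=Ov$ and $G'=OGO^T$. We write $h(t)=\min\{t^2,|t|\}$, and
\[
\|\xi\|_{\psi_1}=\sup_{p\ge1}\|\xi\|_p/p,\qquad \|\xi\|_{\psi_2}=\sup_{p\ge1}\|\xi\|_p/\sqrt p .
\]
Recall that $\|\xi\zeta\|_{\psi_1}\le2\|\xi\|_{\psi_2}\|\zeta\|_{\psi_2}$. Also, $\|\xi\|_{\psi_1}\lesssim b$ if $\mathbb P(|\xi|>bs)\le4e^{-s}$ for all $s\ge1$.

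\subsection{Polynomials in a Random Rotation}

We use three known facts, for $d\ge7$.

\medskip\noindent{\bf (F1)} For Lipschitz $f$ and $p\ge2$,
\[
\|f(O)-\E f(O)\|_p\lesssim\sqrt{p/d}\ \bigl\|\,\|\nabla f(O)\|_F\bigr\|_p .
\]
This is the moment inequality of \citet{AS}, applied with the logarithmic Sobolev inequality on $SO(d)$ \citep[Chapter 5]{Meckes}.

\medskip\noindent{\bf (F2)} For symmetric $D,G$ and $s\ge1$, with probability at least $1-2e^{-s}$,
\[
\Bigl|\tr(DG')-\frac{\tr D\,\tr G}{d}\Bigr|\lesssim\frac{\sqrt s\,\|D\|_F\|G\|_F+s\,\|D\|\|G\|}{d}.
\]
This is the Hanson--Wright inequality of \citet{Ada}, applied to the matrix $G\otimes D$ and the centered vector $\mathrm{vec}(O)$, whose concentration constant is of order $d^{-1/2}$. For $d\le6$ the inequality follows from Cauchy--Schwarz.

\medskip\noindent{\bf (F3)} Monomials of odd degree at most five in the entries of $O$ have mean zero. For $l\le3$,
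\[
\E\prod_{r=1}^{2l}O_{i_rj_r}=\sum_{\pi,\sigma}\delta_\pi(i)\,\delta_\sigma(j)\,\mathrm{Wg}(\pi,\sigma),\qquad|\mathrm{Wg}(\pi,\sigma)|\lesssim d^{-l}.
\]
Here $\pi,\sigma$ are pairings of $\{1,\dots,2l\}$, and $\delta_\pi(i)$ indicates that paired indices agree. This is the formula of \citet{CS} for the orthogonal group. It applies to $SO(d)$ because any $d-1$ columns have the same law under the two groups.

\begin{lemma}\label{lem:words}
Let $|u|,|v|\le1$. Let $D,G$ be symmetric, with $\|D\|,\|G\|\le1$ and $Q(D),Q(G)\le\sqrt d$.
\begin{enumerate}
\item[(i)] The variables $u^Tv'$, $u^TG'u$ and $v'^TDv'$ have $\psi_2$-norm $\lesssim d^{-1/2}$.
\item[(ii)] Uniformly in $j\ge1$, the following variables have $\psi_1$-norm $\lesssim d^{-1}$:
\[
v'^T(DG')^ju,\qquad u^TG'(DG')^ju,\qquad v'^TD(G'D)^jv',\qquad \tr\bigl[(DG')^{j+1}\bigr].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $d\le6$ all these variables are bounded by a constant, so assume $d\ge7$.

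\emph{Means.} Each expression whose mean we need has its row indices of $O$ contracted with $u$ or positive powers of $D$, and its column indices contracted with $v$ or positive powers of $G$. Suppose it has $2l\le6$ factors $O$ or $O^T$, and $N$ factors $D$ or $G$. By (F3), its mean is a sum of boundedly many terms. Each is $O(d^{-l})$ times a product of factors $\tr D^r$, $\tr G^r$ with $r\ge1$, and $u^TD^ru$, $v^TG^rv$ with $r\ge0$. The traces are at most $d^{r/4}$ in absolute value, and the other factors are at most one. So the mean is $O(d^{-l+N/4})$. In particular,
\begin{align*}
\E|G'u|^2+\E|Dv'|^2&\lesssim d^{-1/2} && (l=1,\ N=2),\\
\E|DG'u|^2+\E|G'Dv'|^2&\lesssim d^{-1} && (l=2,\ N=4),\\
\E\|(DG')^2\|_F^2=\E\tr\bigl[D^2G'D\,(G^2)'DG'\bigr]&\lesssim d^{-1} && (l=3,\ N=8).
\end{align*}
The variables in (i) have means $O(d^{-3/4})$.

\emph{Lipschitz variables.} The variables in (i) and the variables
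\begin{equation}\label{eq:small}
|G'u|^2,\quad|Dv'|^2,\quad|DG'u|,\quad|G'Dv'|,\quad\|(DG')^2\|_F
\end{equation}
are $4$-Lipschitz in $O$ for the Frobenius norm, because all matrix factors are contractions. Their means are $O(d^{-1/2})$. By (F1), they have $\psi_2$-norm $\lesssim d^{-1/2}$. This proves (i). Let $\xi$ be the sum of the variables in \eqref{eq:small}.

\emph{Short products.} Consider the five variables
\[
v'^TDG'u,\quad u^TG'DG'u,\quad v'^TDG'Dv',\quad\tr[(DG')^2],\quad\tr[(DG')^3].
\]
Their means are $0$, $O(d^{-5/4})$, $O(d^{-5/4})$, $O(d^{-1})$ and $O(d^{-3/2})$. In the first three, the derivative with respect to one occurrence of $O$ has rank one. Its norm is the product of the lengths of the vectors on the two sides of that occurrence. This product is bounded by one of $|DG'u|$, $|G'Dv'|$ and $|G'u|\,|Dv'|$. In the last two, each such derivative has Frobenius norm at most $\|(DG')^2\|_F$. Thus all five gradients have norm $\lesssim\xi$, and (F1) bounds the $L^p$ norms of the five variables by $Cp/d$.

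\emph{Long products.} Every remaining variable in (ii) is bounded in absolute value by one of
\[
|G'Dv'|\,|DG'u|,\qquad|DG'u|^2,\qquad|G'Dv'|^2,\qquad\|(DG')^2\|_F^2 .
\]
Each is at most $\xi^2$, and $\|\xi^2\|_{\psi_1}\lesssim1/d$.
\end{proof}

The one product not covered by Lemma~\ref{lem:words} is $\tr(DG')$. It is responsible for the term $\omega$.

\begin{lemma}\label{lem:trace}
Let $\varepsilon>0$. Let $D,G$ be symmetric with $Q(D),Q(G)\lesssim\sqrt{\varepsilon d}$. Suppose that the $j$th singular value of each is at most $b_j$, where $b_j^2\lesssim\sqrt{\varepsilon/j}+\varepsilon$. Then $\|h(\tr DG')\|_{\psi_1}\lesssim\varepsilon/d$.
\end{lemma}

\begin{proof}
Fix $s\ge1$, and put $r=\min\{\lfloor s/d\rfloor,d\}$ and $\rho=\sqrt{\varepsilon s/d}+\varepsilon s/d$. Write $D=D_1+D_2$, where $D_1$ contains the $r$ eigenvalues of largest modulus. Split $G$ in the same way. By von Neumann's trace inequality,
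\[
|\tr(D_1G')|+|\tr(D_2G_1')|\le2\sum_{j\le r}b_j^2\lesssim\sqrt{\varepsilon r}+\varepsilon r\le\rho .
\]
Next, $(\tr D_2)^2\le2Q(D)+2r\sum_{j\le r}b_j^2\lesssim d\rho$, and the same holds for $G_2$. Also
\[
\sqrt s\,\|D_2\|_F\|G_2\|_F\lesssim\sqrt{s\varepsilon d}\le d\rho .
\]
Finally, either $D_2=G_2=0$ or $r+1\ge s/d$, so $s\|D_2\|\|G_2\|\lesssim d\rho$. Applying (F2) to $D_2,G_2$, we find that $|\tr(DG')|\lesssim\rho$ with probability at least $1-2e^{-s}$. The result follows because $h(C\rho)\lesssim\varepsilon s/d$.
\end{proof}

\subsection{Expansion of the Overlap}\label{app:expand}

Write $\I=\I(P)$, which we may take to be positive, and put $\delta=\I^{1/8}\le1$. Let $p$, $p_O$ and $\phi$ be the densities of $P$, $P_O$ and $N(0,I)$. Define the overlap $R(O)=\int p\,p_O/\phi$. By Fubini's theorem and the invariance of Haar measure,
\begin{equation}\label{eq:second}
1+\chi^2\bigl(\overline P_n\,\|\,N(0,I)^{\otimes n}\bigr)=\E\,R(O)^n .
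\end{equation}

Let $S,\tilde S$ be independent labels, and let $\E_S$ denote expectation over both. Put
\[
u=S\theta,\qquad D=SB-\theta\theta^T,\qquad v=\tilde S\theta,\qquad G=\tilde SB-\theta\theta^T .
\]
The definition of $\I$ gives
\[
|\theta|\le\delta,\qquad a_1\le\delta^2,\qquad Q(A)\le\delta^4\sqrt d,\qquad a_j^2\le\max\{\sqrt{\I/j},\,\I\}.
\]
The matrix $D$ is $SA$ plus a bounded multiple of $\theta\theta^T$, and similarly for $G$. Hence there is a constant $K_0$ such that, for all values of the labels,
\begin{equation}\label{eq:scale}
|u|,|v|\le K_0\delta,\qquad\|D\|,\|G\|\le(K_0\delta)^2,\qquad Q(D),Q(G)\le(K_0\delta)^4\sqrt d .
\end{equation}
For $j\ge2$, the $j$th singular values of $D$ and $G$ are $\lesssim a_{j-1}$. So Lemma~\ref{lem:trace} applies with $\varepsilon=\I$. We take $c_0$ small enough that $K_0\delta\le1/2$.

Let $e^\Psi$ be the overlap of $N(u,I+D)$ and $N(v',I+G')$, so that $R(O)=\E_Se^\Psi$. We evaluate this Gaussian integral by completing the square, using
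\[
(I+D)^{-1}+(I+G')^{-1}-I=(I+D)^{-1}(I-DG')(I+G')^{-1}\succ0 .
\]
The result is
\begin{align*}
\Psi={}&-\tfrac12\log\det(I-DG')+v'^T(I-DG')^{-1}u\\
&+\tfrac12u^TG'(I-DG')^{-1}u+\tfrac12v'^TD(I-G'D)^{-1}v' .
\end{align*}
Expanding in power series gives $\Psi=\sum_{k\ge1}\Psi_k$, where for $j\ge0$,
\begin{align*}
\Psi_{2j+1}&=v'^T(DG')^ju,\\
\Psi_{2j+2}&=\frac{\tr[(DG')^{j+1}]}{2(j+1)}+\frac12u^TG'(DG')^ju+\frac12v'^TD(G'D)^jv' .
\end{align*}
Let $\overline\Psi_k$ be the maximum of $|\Psi_k|$ over the four values of the labels. Put $x=\theta^T\theta'$, so that $\Psi_1=S\tilde Sx$.

\begin{lemma}\label{lem:expand}
If $\I\le c_0$, then for every rotation $O$,
\[
\Bigl|\log R(O)-\tfrac12x\tr(AA')-\theta'^TAA'\theta\Bigr|\lesssim x^4+h(\overline\Psi_2)+\delta^2\,\overline\Psi_3+\sum_{k\ge4}\overline\Psi_k .
\]
\end{lemma}

\begin{proof}
Dropping the terms with $k\ge4$ changes $\log R(O)$ by at most $\sum_{k\ge4}\overline\Psi_k$. Let $\E_1$ be expectation over the labels under the tilted law with density
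\[
e^{\Psi_1}/\E_Se^{\Psi_1}=1+\Psi_1+O(x^2).
\]
If $|\zeta|\le b$, then Jensen's inequality and Hoeffding's lemma give
\[
0\le\log\E_1e^\zeta-\E_1\zeta\le\min\{b^2/2,\,2b\}.
\]
We apply this with $\zeta=\Psi_2+\Psi_3$. Since $\log\E_Se^{\Psi_1}=x^2/2+\gamma^2x^3/6+O(x^4)$, we obtain
\begin{equation}\label{eq:taylor}
\log\E_Se^{\Psi_1+\Psi_2+\Psi_3}=\frac{x^2}2+\frac{\gamma^2x^3}6+\E_S\Psi_2+\E_S[\Psi_1\Psi_2]+\E_S\Psi_3+\mathrm{Err},
\end{equation}
where
\[
|\mathrm{Err}|\lesssim x^4+x^2\overline\Psi_2+|x|\overline\Psi_3+h(\overline\Psi_2)+\overline\Psi_3^{\,2}.
\]
This error has the required form. Indeed, $|x|\le\delta^2\le1$, $\overline\Psi_3\lesssim\delta^2$, and $x^2\overline\Psi_2\le x^4+h(\overline\Psi_2)$.

To compute the main terms, put $z=\theta^TB'\theta+\theta'^TB\theta'$. The moments $\E S=0$, $\E S^2=1$ and $\E S^3=\gamma$ give
\[
\E_S\Psi_2=-\frac{x^2}2,\qquad\E_S[\Psi_1\Psi_2]=\frac x2\{\tr(BB')+\gamma z\},\qquad\E_S\Psi_3=\theta'^TBB'\theta .
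\]
On the other hand, the definition of $A$ gives
\[
\tr(AA')=\tr(BB')+\frac{\gamma z}3+\frac{\gamma^2x^2}9,\qquad
\theta'^TAA'\theta=\theta'^TBB'\theta+\frac{\gamma xz}3+\frac{\gamma^2x^3}9 .
\]
So the main terms in \eqref{eq:taylor} add up to $\frac12x\tr(AA')+\theta'^TAA'\theta$.
\end{proof}

\subsection{Completion of the Proof}

We show that every term in Lemma~\ref{lem:expand} has $\psi_1$-norm $\lesssim\I/d$.

\emph{Main terms.} By Lemma~\ref{lem:words}(i) and (F2), for $s\ge1$ we have, with probability at least $1-4e^{-s}$,
\[
|x|\lesssim|\theta|^2\min\{1,\sqrt{s/d}\},\qquad|\tr(AA')|\lesssim q\sqrt{s/d}+a_1^2\,s/d .
\]
Hence $\|x\tr(AA')\|_{\psi_1}\lesssim|\theta|^2(q+a_1^2)/d\le\I/d$. The same bound holds for $\theta'^TAA'\theta$. This is trivial if $\theta$ or $A$ is zero, and otherwise follows from Lemma~\ref{lem:words}(ii) applied to $\theta/|\theta|$ and $A/\sqrt{a_1^2+q}$.

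\emph{Error terms.} We apply Lemma~\ref{lem:words} after rescaling as in \eqref{eq:scale}. Part (i) gives
\[
\|x^4\|_{\psi_1}\le\delta^4\|x^2\|_{\psi_1}\lesssim\delta^8/d,\qquad
\|(u^TG'u)^2\|_{\psi_1}+\|(v'^TDv')^2\|_{\psi_1}\lesssim\delta^8/d .
\]
Since $h(s+t)\le4h(s)+4h(t)$, these bounds and Lemma~\ref{lem:trace} give $\|h(\overline\Psi_2)\|_{\psi_1}\lesssim\delta^8/d$. Part (ii) gives $\|\overline\Psi_k\|_{\psi_1}\lesssim(K_0\delta)^{2k}/d$, uniformly in $k\ge3$. So $\delta^2\overline\Psi_3+\sum_{k\ge4}\overline\Psi_k$ also has $\psi_1$-norm $\lesssim\delta^8/d=\I/d$.

We conclude that $\|\log R(O)\|_{\psi_1}\lesssim\I/d$. Therefore
\[
\E\,R(O)^n\le1+\sum_{j\ge1}\frac{(Cn\I/d)^jj^j}{j!}\le1+\frac{2eCn\I}{d}
\]
once $c_0$ is small. With \eqref{eq:second}, this proves \eqref{eq:chi}, with a constant that does not grow as $c_0$ decreases.

The average power of a test over rotations exceeds its rejection probability under $N(0,I)$ by at most the total variation distance, which is at most $\sqrt{\chi^2}$. For small $c_0$ this is less than $1-\alpha-\beta$, which proves the second statement. \hfill$\Box$

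\section{Proofs of the Results for the Basic Test}\label{app:upper}

In this Appendix $P$ is standardized and $n\ge Cd$. ``With high probability'' means with probability at least $1-\min\{\alpha/3,\beta\}/10$. We use six such events, and their intersection is the event of Lemma~\ref{lem:fluct}.

By \eqref{eq:model}, all projections of $X$ on unit vectors have bounded $\psi_2$-norm. We use the standard covariance bound for $m\ge d$ independent copies of any vector $Y$ with this property \citep[Sections 4.6--4.7]{Ver}. With probability at least $1-2e^{-s}$,
\begin{equation}\label{eq:cov}
\Bigl\|\frac1m\sum_{i=1}^mY_iY_i^T-\E YY^T\Bigr\|\lesssim\sqrt{\frac{d+s}m}+\frac{d+s}m .
\end{equation}
We also use two bounds on quadratic forms, the second for symmetric $M$:
\begin{equation}\label{eq:quad}
\|X^TMX\|_2\lesssim\|M\|_*\le\sqrt d\,\|M\|_F,\qquad\sd(X^TMX)\lesssim\|M\|_F+|\tr(AM)| .
\end{equation}
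The first follows from the singular value decomposition of $M$. For the second, condition on $S$. Then $X$ is Gaussian with bounded mean and covariance, so the conditional variance is $O(\|M\|_F^2)$. The conditional mean is $\tr M+S\tr\{(A+\frac{2\gamma}3\theta\theta^T)M\}$.

\subsection{The Effect of Estimating the Covariance}

Put $m=\lfloor n/2\rfloor$ and $L=\hat\Sigma^{-1/2}$. By \eqref{eq:cov} and $\E|\hat\mu|^2=d/m$, on two events of high probability,
\begin{equation}\label{eq:good}
\|\hat\Sigma-I\|+|\hat\mu|\le C\sqrt{d/n}\le1/4 .
\end{equation}
Define $\tilde\theta=L\theta$, $\tilde A=LAL$ and $\tilde Q=Q(\tilde A)$. Under \eqref{eq:good} we have $|\tilde\theta|\asymp|\theta|$ and $\|\tilde A\|_F\asymp\|A\|_F$. A bound in operator norm is too weak to preserve the trace, so we need a further argument. It uses a leave-one-out identity familiar from random matrix theory; see \citet{Der} for a related use.

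\begin{lemma}\label{lem:white}
On the intersection of \eqref{eq:good} with an event of high probability, $Q(A)\lesssim\tilde Q$.
\end{lemma}

\begin{proof}
Let $W=m(I+\sum_{i\le m}X_iX_i^T)^{-1}$, and define $W_1$ in the same way with the term $i=1$ omitted. We always have $\|W_1\|\le m$. By \eqref{eq:cov}, $\|W_1\|\le4$ with probability at least $1-2e^{-cm}$. Hence $\E\|W_1\|^4\lesssim1$.

Put $\xi=X_1^TAW_1X_1$ and $\zeta=X_1^TW_1X_1/m\ge0$. The Sherman--Morrison formula gives
\[
W=W_1-\frac{W_1X_1X_1^TW_1}{m(1+\zeta)},\qquad WX_1=\frac{W_1X_1}{1+\zeta}.
\]
By the first identity and \eqref{eq:quad},
\begin{equation}\label{eq:loo}
\|\tr(AW)-\tr(AW_1)\|_2\lesssim\sqrt d\,\|A\|_F/m .
\end{equation}
The Efron--Stein inequality then gives $\Var\tr(AW)\lesssim d\|A\|_F^2/m\le\|A\|_F^2$.

Now take expectations in $\tr A=\tr(AWW^{-1})$ and use the second identity. This gives
\begin{equation}\label{eq:ident}
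\tr A=\frac{\E\tr(AW)}m+\E\frac{\xi}{1+\zeta}.
\end{equation}
Condition on $W_1$. Then $\xi$ has mean $\tr(AW_1)$, and by \eqref{eq:quad},
\[
\sd(\xi\mid W_1)\lesssim\sqrt d\,\|A\|_F\|W_1\|,\qquad\sd(\zeta\mid W_1)\lesssim\frac{\sqrt d\,\|W_1\|+|\tr(AW_1)|}m .
\]
The map $\zeta\mapsto1/(1+\zeta)$ is bounded by one and $1$-Lipschitz. Since $\sqrt d\,\|A\|_F\lesssim d\le m$, it follows that
\begin{align*}
\Bigl|\E\Bigl[\frac\xi{1+\zeta}\Bigm|W_1\Bigr]\Bigr|&\le|\tr(AW_1)|+\sd(\xi\mid W_1)\sd(\zeta\mid W_1)\\
&\lesssim(1+\|W_1\|)^2\bigl(|\tr(AW_1)|+\|A\|_F\bigr).
\end{align*}
Insert this in \eqref{eq:ident}, and use Cauchy--Schwarz, \eqref{eq:loo} and the variance bound. We get
\[
|\tr A|\lesssim|\E\tr(AW)|+\|A\|_F .
\]
By Chebyshev's inequality, $|\tr A|\lesssim|\tr(AW)|+\|A\|_F$ with high probability.

Finally, $W^{-1}-\hat\Sigma=I/m+\hat\mu\hat\mu^T$. Under \eqref{eq:good} this matrix has bounded Frobenius norm, and $\|W\|\le\|\hat\Sigma^{-1}\|\le4/3$. Hence $\|W-\hat\Sigma^{-1}\|_F\lesssim1$, and so $|\tr(AW)-\tr\tilde A|\lesssim\|A\|_F$. We conclude that $|\tr A|+\|A\|_F\lesssim|\tr\tilde A|+\|\tilde A\|_F$.
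\end{proof}

\subsection{Proof of Lemma \ref{lem:fluct}}

We condition on $\cD_1$ and assume \eqref{eq:good} and the conclusion of Lemma~\ref{lem:white}. The $Y_i$ are then independent copies of $Y=L(X-\hat\mu)$. Let $P_Y$ be their law. The projections of $Y$ on unit vectors have bounded $\psi_2$-norm. We define $e_2$ and $e_3$ as the conditional means of $T_2$ and $T_3$.

\medskip\noindent{\bf The statistic $T_1$.} For a unit vector $v$, \eqref{eq:good} gives $\|v^T(Y-X)\|_2\lesssim\sqrt{d/n}$. Hence also $\E|(v^TY)^2-(v^TX)^2|\lesssim\sqrt{d/n}$. Using the spectral decomposition of $M$, we get $\Delta(P_Y,P)\lesssim\sqrt{d/n}$.

For $\rho\ge1$, let $Z_\rho$ be the supremum of $|\Phi_{\hat P_Y}-\Phi_{P_Y}|$ over $|u|+\|M\|_*\le\rho$. This modulus is unchanged if the exponent is replaced by its centered version
\[
u^T(Y-\E Y)+\tr\{M(YY^T-\E YY^T)\}.
\]
Apply symmetrization, then the contraction inequality for the functions $\sin$ and $\cos-1$, and then desymmetrization. Writing $\hat\E$ for the average over $\cD_2$, we obtain from \eqref{eq:cov}
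\[
\E Z_\rho\lesssim\rho\,\bigl\{\E|\hat\E Y-\E Y|+\E\|\hat\E YY^T-\E YY^T\|\bigr\}\lesssim\rho\sqrt{d/n}.
\]
By the bounded differences inequality, $\mathbb P(Z_\rho>\E Z_\rho+t\rho/\sqrt n)\le e^{-ct^2\rho^2}$. Take $t$ to be a large constant and sum over $\rho=2,4,8,\dots$. This shows that $\Delta(\hat P_Y,P_Y)\lesssim\sqrt{d/n}$ with high probability. The triangle inequality for $\Delta$ gives the claim for $T_1$.

\medskip\noindent{\bf Moments of the contrasts.} Let $Z$ be any of the contrasts $U_j,V_j,U_j^\circ,V_j^\circ$. Given the labels, $Z$ is Gaussian with bounded mean and covariance, and the conditional mean of $|Z|^2$ is $\tr L^2+O(1+|\tr\tilde A|)$. Therefore, if $Z^\dagger$ is a contrast from another block,
\begin{equation}\label{eq:contrast}
\bigl\|\,|Z|^2-\tr L^2\bigr\|_4\lesssim(d+\tilde Q)^{1/2},\qquad\|Z^TZ^\dagger\|_8\lesssim\bigl\|\,|Z|\,\bigr\|_8\lesssim\sqrt d .
\end{equation}
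The cumulant tensors $\tilde\kappa_3,\tilde\kappa_4$ of $Y$ are given by \eqref{eq:cum} with $(\tilde\theta,\tilde A)$ in place of $(\theta,A)$.

\medskip\noindent{\bf The statistic $T_2$.} The vectors $U_j,V_j$ are centered and uncorrelated. By multilinearity of cumulants,
\[
\mathrm{Cov}(|U_j|^2,|V_j|^2)=\tfrac16\textstyle\sum_{r,s}(\tilde\kappa_4)_{rrss}.
\]
The mean $e_2$ is twice this covariance. With $F=\tilde A+\frac{2\gamma}3\tilde\theta\tilde\theta^T$, we find
\[
e_2=\tfrac13\bigl\{(\tr F)^2+2\tr(F^2)-2(1+\gamma^2)|\tilde\theta|^4\bigr\}\ge\tilde Q/6-C|\theta|^4 .
\]
The inequality holds because $Q^{1/2}$ is a norm, so that $Q(F)\ge\tilde Q/2-C|\theta|^4$. By \eqref{eq:contrast}, $\Var T_2\lesssim(d+\tilde Q)^2/n$. Chebyshev's inequality gives the claim for $T_2$.

\medskip\noindent{\bf The statistic $T_3$.} Equip symmetric matrices with the inner product $\tr M\tr N+\tr(MN)$. The kernel of $T_3$ is then $\langle\Xi_j,\Xi_l\rangle$, where $\Xi_j=V_j\otimes H_j$. We have $\E\Xi_j=\tilde\kappa_3/\sqrt6$, and
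\[
(\tilde\kappa_3)_{rst}=\tilde\theta_r\tilde A_{st}+\tilde\theta_s\tilde A_{rt}+\tilde\theta_t\tilde A_{rs}.
\]
Hence
\[
e_3=\tfrac16\bigl\{|(\tr\tilde A)\tilde\theta+2\tilde A\tilde\theta|^2+3|\tilde\theta|^2\|\tilde A\|_F^2+6|\tilde A\tilde\theta|^2\bigr\}\gtrsim|\theta|^2\tilde Q .
\]
Let $\sigma=\|\langle\Xi_1,\Xi_2\rangle\|_2$. By \eqref{eq:contrast} and H\"older's inequality, $\sigma\lesssim\sqrt d\,(d+\tilde Q)$. The number $\sigma$ is also the Hilbert--Schmidt norm of the second moment operator of $\Xi_1$, so $\E\langle\Xi_1,\E\Xi_1\rangle^2\le\sigma e_3$. The variance formula for U-statistics now gives
\[
\Var T_3\lesssim\frac{\sigma e_3}n+\frac{\sigma^2}{n^2}.
\]
So with high probability $|T_3-e_3|\le e_3/2+C\sigma/n$.

The formulas above show that $\tilde Q=e_2=e_3=0$ when $\theta=0$ and $A=0$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:signal}}\label{app:signal}

Write $\Delta=\Delta(P,N(0,I))$ and $\Phi_0=\Phi_{N(0,I)}$.

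\medskip\noindent{\bf Step 1: Linear exponents.} Fix a unit vector $u$. Put $t=u^T\theta$, $a=u^TAu$ and $\ell=|t|+|a|^{1/2}\lesssim1$. By \eqref{eq:model},
\[
\Phi_P(su,0)=e^{-s^2/2}e^{f(s)},\qquad f(s)=\frac{s^2t^2}2+\Lambda\Bigl(ist-\frac{s^2}2\bigl(a-\gamma t^2/3\bigr)\Bigr).
\]
The function $f$ is analytic and bounded on the complex disc $|s|\ell\le c$. Hence for small $s>0$,
\[
f(s)=-\frac{i\kappa_3(u)s^3}6+\frac{\kappa_4(u)s^4}{24}+O(s^5\ell^5).
\]
By \eqref{eq:cum}, $t^2|a|+|\kappa_4(u)|$ is continuous in $(t^2,a,\gamma)$ and homogeneous of degree two in $(t^2,a)$. It vanishes only if $t=a=0$. Since $\gamma$ lies in a compact set, it is $\gtrsim\ell^4$. As $|\kappa_3(u)|=3|ta|\ge3t^2|a|$, we get
\[
|\kappa_3(u)|+|\kappa_4(u)|\gtrsim|ta|+\ell^4 .
\]
Of the two leading terms of $f(s)$, one is imaginary and the other is real, so they do not cancel. Taking $s$ to be a small constant gives $|ta|+\ell^4\lesssim|f(s)|\le1/2$. Thus
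\begin{equation}\label{eq:linear}
\Delta\gtrsim|ta|+t^4+a^2 .
\end{equation}

Let $v$ be a unit eigenvector of $A$ with eigenvalue $\pm a_1$ and $v^T\theta\ge0$. The choice $u=v$ in \eqref{eq:linear} gives $\Delta\gtrsim a_1^2$. If $\theta\ne0$, the choice $u=\theta/|\theta|$ gives $\Delta\gtrsim|\theta|^4$. The vector $y=v+\theta/(4|\theta|)$ satisfies
\[
|y|\le5/4,\qquad y^T\theta\ge|\theta|/4,\qquad|y^TAy|\ge7a_1/16 .
\]
So the choice $u=y/|y|$ gives $\Delta\gtrsim|\theta|a_1$.

\medskip\noindent{\bf Step 2: Quadratic exponents.} Let $\V\perp\theta$ have dimension $k$. Suppose that the eigenvalues $\lambda_1,\dots,\lambda_k$ of $A_\V$ have modulus at least $a>0$, and that $ka^2\le1+a^2$. We claim that some $M$ satisfies
\begin{equation}\label{eq:quadsignal}
\|M\|_*\le\sqrt k,\qquad|\Phi_P(0,M)-\Phi_0(0,M)|\gtrsim ka^2 .
\end{equation}

Put $\sigma=\sqrt k\,a$, which is bounded because $a\le a_1\lesssim1$. In an eigenbasis of $A_\V$, the coordinates of $X$ in $\V$ are independent $N(0,1+S\lambda_j)$ given $S$. Let $M$ vanish on $\V^\perp$ and be diagonal in this basis, with entries $m_j=sa/(\sqrt k\,\lambda_j)$ for a small $s\in(0,1)$. Then $|m_j|\le s/\sqrt k$, so $\|M\|_*\le\sqrt k$ and
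\[
|\Phi_0(0,M)|=\prod_j(1+4m_j^2)^{-1/4}\ge e^{-s^2}.
\]
Moreover,
\[
\frac{\Phi_P(0,M)}{\Phi_0(0,M)}=\E\prod_j(1-Sz_j)^{-1/2},\qquad z_j=\frac{2im_j\lambda_j}{1-2im_j}=\frac{2is\sigma}k\{1+O(s)\}.
\]
Using $\E S=0$ and $\E S^2=1$, this ratio equals
\[
1+\frac18\Bigl(\sum_jz_j\Bigr)^2+\frac14\sum_jz_j^2+O(s^3\sigma^3)=1-s^2\sigma^2\Bigl\{\frac12+\frac1k+O(s)\Bigr\}.
\]
Taking $s$ to be a small constant proves \eqref{eq:quadsignal}.

\medskip\noindent{\bf Step 3: The term $\omega$.} Suppose $\omega>0$, and let $r$ attain the maximum in its definition. If $r\le3$, then $\omega\le3a_1^4\lesssim\Delta^2$ by Step 1.

Otherwise, at least $r/2$ of the $r$ leading eigenvalues have the same sign. The span of their eigenvectors meets $\theta^\perp$ in a subspace of dimension at least $r/2-1\ge r/4$. Choose $\V$ inside this subspace, with dimension $k=\min\{\lceil r/4\rceil,\lceil a_r^{-2}\rceil\}$. Step 2 applies with $a=a_r$ and gives $\Delta^2\gtrsim ka_r^4\ge\omega/4$. \hfill$\Box$

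\section{Proofs of the Remaining Results}\label{app:rest}

\subsection{Proof of Lemma \ref{lem:proj}}

By Theorem~\ref{thm:upper}, $m$ is finite. Let $\psi$ be a level $\alpha$ test on $m$ observations with power at least $1-\beta$ against all affine images of $P$. If $k=d$, the claim follows from Theorem~\ref{thm:lower}. So assume $m\le k<d$, and rotate $P$ so that $\V$ is spanned by the first $k$ coordinates.

Write the $m\times d$ data matrix as $\mathbf X=(\mathbf X_1,\mathbf X_2)$, where $\mathbf X_1$ has $k$ columns. The average of $\psi(\mathbf XO)$ over all orthogonal matrices $O$ has the same level and power guarantees as $\psi$. It depends only on the Gram matrix, so we write it as $\bar\psi(\mathbf X\mathbf X^T)$. Multiplying the last $d-k$ coordinates by $\varepsilon>0$ is an invertible linear map. Hence
\[
\E\,\bar\psi(\mathbf X_1\mathbf X_1^T+\varepsilon^2\mathbf X_2\mathbf X_2^T)
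\]
is at most $\alpha$ under $N(0,I)$ and at least $1-\beta$ under $P$.

Under either law, $\mathbf X_1$ has a density given $\mathbf X_2$. Since $m\le k$, the matrix $\mathbf X_1\mathbf X_1^T$ then has a conditional density on the symmetric $m\times m$ matrices. Translation is continuous in $L^1$. By dominated convergence, the law of $\mathbf X_1\mathbf X_1^T+\varepsilon^2\mathbf X_2\mathbf X_2^T$ therefore tends in total variation to that of $\mathbf X_1\mathbf X_1^T$ as $\varepsilon\to0$.

It follows that $\bar\psi(\mathbf X_1\mathbf X_1^T)$ rejects with probability at most $\alpha$ under $N(0,I_k)$, and at least $1-\beta$ under $P_\V$. This test is rotation invariant, so it has the same power against every rotation of $P_\V$. Theorem~\ref{thm:lower}, in dimension $k$, gives $\I(P_\V)>c_0\min\{1,k/m\}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:worst}}

We may take $P$ to be standardized. The closest Gaussian matches the first two moments, so $\Gamma^*(P)=K(P,N(0,I))$.

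\medskip\noindent{\bf Upper bound.} If $\I(P)>c_0$, Theorem~\ref{thm:upper} shows that order $d\le d^2/g$ observations suffice. Otherwise we use the notation of Appendix~\ref{app:expand} with $O=I$. By Jensen's inequality, $\Gamma^*(P)\le\log R(I)$.

The main terms in Lemma~\ref{lem:expand} are at most $\frac32|\theta|^2\|A\|_F^2\le\frac32\sqrt d\,\I$. By \eqref{eq:scale}, $\overline\Psi_k\lesssim\sqrt d\,(K_0\delta)^{2k}$ for every $k$, so the error terms are $\lesssim d\delta^8$. Thus $g\le\Gamma^*(P)\lesssim d\,\I(P)$. By Theorem~\ref{thm:upper}, the basic test needs at most order $d^2/g$ observations.

\medskip\noindent{\bf Lower bound.} Take $w=1/2$, $\theta=0$ and $A=a\,\mathrm{diag}(1,-1,1,\dots)$, with $da^2=K_1\sqrt g\le1/2$ for a constant $K_1$. Apply \eqref{eq:quadsignal} with $\V=\R^d$. The total variation distance from $P$ to $N(0,I)$ is then $\gtrsim da^2$. By Pinsker's inequality, $\Gamma^*(P)\ge cK_1^2g$, which is at least $g$ once we fix $K_1$ large.

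On the other hand, $\I(P)\le5da^4=5K_1^2g/d$. For $g$ below a constant, we have both $K_1\sqrt g\le1/2$ and $\I(P)\le c_0$. Theorem~\ref{thm:lower} then gives $n_*(P)>c_0d/\I(P)\gtrsim d^2/g$. \hfill$\Box$

\end{document}
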